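\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\df}{\stackrel{\mbox{\scriptsize def}}{=}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{A Short Proof of the Decoder Error Bound\\ for MRD Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the bound of Gadouleau and
Yan on the decoder error probability of maximum rank distance (MRD)
codes. Their bound states that, when errors of equal rank are
equiprobable, a bounded distance decoder for a $t$-error-correcting
linear MRD code of $m\times n$ matrices over $\GF(q)$, $n\le m$,
outputs a wrong codeword with probability less than
$K_q^{-2}q^{-t^2}$, where $K_q=\prod_{j\ge1}(1-q^{-j})$. Our proof
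is a single union bound over the subspaces on which the received
matrix may agree with a wrong codeword. It uses neither linearity nor
the MRD property, and it lowers the constant to $K_q^{-1}$. We also
show that no smaller constant depending only on $q$ is possible.
\end{abstract}

\section{Introduction}\label{sec:intro}
Codes with the rank metric \cite{delsarte,gabidulin,roth} serve to
correct crisscross errors in storage \cite{roth} and corrupted
packets in network coding \cite{silva}. The largest such codes for a
given minimum distance $d$ are the maximum rank distance (MRD) codes.
If the rank $u$ of the error exceeds $t=\lfloor(d-1)/2\rfloor$, a
bounded distance decoder may return a wrong codeword. McEliece and
Swanson \cite{mceliece} bounded the probability of this event for
Reed--Solomon codes in the Hamming metric, and Tolhuizen
\cite{tolhuizen} extended their work to other codes and channels.

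Gadouleau and Yan \cite[Proposition~6]{gy06} obtained the rank metric
counterpart. For a linear MRD code of length $n\le m$ over $\GF(q^m)$
and a uniformly random error of rank $u\ge d-t$, they showed that the
decoder error probability satisfies
\begin{equation}\label{eq:gy}
    P_E(t;u)<q^{-t^2+2\sigma(q)}=K_q^{-2}q^{-t^2},
\end{equation}
where $K_q=q^{-\sigma(q)}=\prod_{j\ge1}(1-q^{-j})$. Their proof,
streamlined in \cite{gy08}, develops elementary linear subspaces and
bounds both the rank distribution of MRD codes and the volume of a
ball. The range $u<d$ requires a separate count, based on restricted
codes and a $q$-Vandermonde identity. In
\cite[Proposition~1]{gy09}, they gave a second proof, valid for all
codes and for channels on which errors with the same row space are
equiprobable. It passes through the distribution of codewords by row
space, a bound on constant-rank codes \cite{gy10}, and the
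intersection numbers of spheres. Both proofs give the constant
$K_q^{-2}$.

These proofs count the ways of writing the received word as a
codeword plus a matrix of rank at most $t$. Here we count neither
summand. We record only a subspace of dimension $n-t$ on which the
received word and the codeword agree. The values of the received word
on $n-d+1$ basis vectors of this subspace identify the codeword, and
its values on the other $d-1-t$ basis vectors must then match by
chance. For $n\le m$, this gives the following results.
\begin{itemize}
\item We prove (\ref{eq:gy}) from one short lemma and the formula for
the number of subspaces. No rank distribution, ball volume, or
intersection number appears, and all ranks $u$ are handled together.

\item The same proof gives the constant $K_q^{-1}$ in place of
$K_q^{-2}$, for every code, provided errors with the same row space
are equiprobable. For $q=2$, the constant drops from about $11.99$ to
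about $3.46$.

\item We show that $K_q^{-1}$ is the best constant depending only on
$q$, even for linear MRD codes and uniform errors of a given rank.
\end{itemize}

The scheme of our argument is known in the Hamming metric: Rudra and
Uurtamo \cite[proof of Theorem~1]{rudra} fix the support of the error
and an agreement set, and then identify the wrong codeword from
$n-d+1$ positions. Two related steps occur in \cite{gy08}, where
Lemma~6 specifies a codeword by linearly independent coordinates and
Lemma~9 covers a ball by subspaces in order to bound its volume. What
we add is to apply such a covering directly to the event of a decoder
error in the rank metric, which removes the intermediate counts and
yields the best constant.

Section~\ref{sec:prelim} fixes the notation, and
Section~\ref{sec:lemma} proves the lemma. The bound on the decoder
error probability follows in Section~\ref{sec:main}. Finally,
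Section~\ref{sec:tight} shows that its constant cannot be improved.

\section{Preliminaries}\label{sec:prelim}
\subsection{Rank metric}
We assume $n\le m$ throughout. After a basis of $\GF(q^m)$ over
$\GF(q)$ is chosen, a word in $\GF(q^m)^n$ becomes a matrix in
$\GF(q)^{m\times n}$, which we regard as a linear map from $\GF(q)^n$
to $\GF(q)^m$. The rank distance between ${\bf X}$ and ${\bf Y}$ is
$\rk({\bf X}-{\bf Y})$. We say that ${\bf X}$ and ${\bf Y}$
\emph{agree} on a subspace $S$ of $\GF(q)^n$ if
${\bf X}{\bf s}={\bf Y}{\bf s}$ for all ${\bf s}\in S$. By the
rank--nullity theorem, two matrices are at distance at most $v$ if
and only if they agree on some subspace of dimension $n-v$.

Write $A(m,v)\df\prod_{i=0}^{v-1}(q^m-q^i)$, empty products being
equal to $1$. The number of subspaces of $\GF(q)^n$ of dimension $v$,
and also of dimension $n-v$, is
\begin{equation}\label{eq:gauss}
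    \gauss{n}{v}=\frac{A(n,v)}{A(v,v)}
    \le\frac{q^{nv}}{A(v,v)}
    =\frac{q^{v(n-v)}}{\prod_{j=1}^{v}(1-q^{-j})}.
\end{equation}
The quantity $\sigma(q)$ in (\ref{eq:gy}) is defined in \cite{gy06}
as $\frac{1}{\ln q}\sum_{l\ge1}\frac{1}{l(q^l-1)}$. The identity
$q^{\sigma(q)}=K_q^{-1}$ follows by summing
$-\ln K_q=\sum_{j,l\ge1}q^{-jl}/l$ over $j$.

\subsection{Rank metric codes and MRD codes}
A code $C$ is any subset of $\GF(q)^{m\times n}$ with at least two
elements. We denote its minimum rank distance by $d$, and put
$$
    r\df d-1,\qquad k\df n-r,\qquad t\df\lfloor r/2\rfloor .
$$
Two codewords that agree on a subspace of dimension $k$ are at
distance at most $d-1$, and hence are equal. This is the only
property of $C$ that our upper bounds use. It implies the Singleton
bound $|C|\le q^{mk}$, and $C$ is called MRD when equality holds.

\section{Agreement on a subspace}\label{sec:lemma}
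We first bound the probability that a random error looks like a
nonzero codeword on one fixed subspace.

\begin{lemma}[Agreement probability]\label{lemma:agree}
Let $C$ be a code containing ${\bf 0}$. Let $W$ and $S$ be subspaces
of $\GF(q)^n$ with $\dim S=n-t$, and put $a=\dim(S\cap W)$. Let
${\bf E}$ be uniform among the $m\times n$ matrices with kernel $W$,
and let $p_S$ be the probability that ${\bf E}$ agrees on $S$ with
some nonzero codeword. If $a\ge k$, then $p_S=0$. Otherwise,
\begin{equation}\label{eq:agree}
    p_S\le\prod_{i=k}^{n-t-1}\frac{1}{q^m-q^{i-a}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
A codeword that agrees with ${\bf E}$ on $S$ agrees with ${\bf 0}$ on
$S\cap W$, so it is zero if $a\ge k$.

Let $a<k$. Choose a basis ${\bf s}_0,\ldots,{\bf s}_{n-t-1}$ of $S$
whose first $a$ vectors span $S\cap W$, and put
${\bf y}_i={\bf E}{\bf s}_i$. Then ${\bf y}_i={\bf 0}$ for $i<a$, and
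the tuple $({\bf y}_a,\ldots,{\bf y}_{n-t-1})$ is linearly
independent. All independent tuples are equally likely, since any one
is sent to any other by some invertible $m\times m$ matrix ${\bf G}$,
and ${\bf G}{\bf E}$ has the same distribution as ${\bf E}$. Thus for
$i\ge a$, given ${\bf y}_0,\ldots,{\bf y}_{i-1}$, the vector
${\bf y}_i$ is uniform among the $q^m-q^{i-a}$ vectors outside their
span.

Now reveal ${\bf y}_0,\ldots,{\bf y}_{k-1}$. At most one codeword
${\bf X}$ satisfies ${\bf X}{\bf s}_i={\bf y}_i$ for all $i<k$. For
${\bf E}$ to agree with it on $S$, each of
${\bf y}_k,\ldots,{\bf y}_{n-t-1}$ in turn must take the prescribed
value ${\bf X}{\bf s}_i$. Multiplying the conditional probabilities
gives (\ref{eq:agree}).
\end{IEEEproof}

\section{Decoder error probability}\label{sec:main}
Suppose a fixed codeword is sent and a random error ${\bf E}$ is
added to it. The bounded distance decoder returns the codeword within
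distance $t$ of the received matrix if there is one, and reports a
failure otherwise. Let $P_E$ be the probability that it returns a
codeword other than the one sent. We write $P_E(t;u)$ for $P_E$ when
${\bf E}$ is uniform among the matrices of rank $u$. By the triangle
inequality, $P_E(t;u)=0$ for $u<d-t$.

We only need to assume that errors with the same kernel are
equiprobable. Since the kernel and the row space determine each
other, this is the equal row space channel of \cite{gy09}. Since the
kernel determines the rank, a uniform error of rank $u$ is a special
case.

\begin{proposition}\label{prop:main}
Let $C\subseteq\GF(q)^{m\times n}$, $n\le m$, be any code, and
suppose that errors with the same kernel are equiprobable. Then,
whichever codeword is sent,
\begin{equation}\label{eq:main}
    P_E\le\frac{q^{t(n-t)-m(r-t)}}{\prod_{j=1}^{r}(1-q^{-j})}
    <K_q^{-1}q^{-t^2}.
\end{equation}
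In particular, $P_E(t;u)<q^{-t^2+\sigma(q)}$ for all $u$, which
implies (\ref{eq:gy}).
\end{proposition}

\begin{IEEEproof}
By translating $C$, we may assume that ${\bf 0}$ is sent. By
conditioning on the kernel, we may assume that ${\bf E}$ is uniform
among the matrices with a given kernel $W$. A decoder error occurs
exactly when ${\bf E}$ agrees with a nonzero codeword on some
subspace $S$ of dimension $n-t$, so $P_E\le\sum_S p_S$. In
(\ref{eq:agree}), the index $j=n-i$ runs from $t+1$ to $r$, and
$q^m-q^{i-a}\ge q^m(1-q^{-j})$ because $n\le m$. Hence, by
(\ref{eq:gauss}),
$$
    P_E\le\frac{q^{t(n-t)}}{\prod_{j=1}^{t}(1-q^{-j})}\cdot
    \frac{q^{-m(r-t)}}{\prod_{j=t+1}^{r}(1-q^{-j})}.
$$
This is the first inequality in (\ref{eq:main}). The second follows
from $m(r-t)\ge nt$ and $\prod_{j=1}^r(1-q^{-j})>K_q$.
\end{IEEEproof}

The proof of (\ref{eq:gy}) is now complete. Note that the two
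denominators in the last display involve disjoint ranges of $j$,
which is why $K_q^{-1}$ appears only once. Also, the exponent
$t(n-t)-m(r-t)$ equals $-t(m-n+t)$ when $d=2t+1$ and $-t(m-n+t)-m$
when $d=2t+2$. Thus for $n\le m$, (\ref{eq:main}) also improves the
exponential bounds of \cite[Proposition~1]{gy09} by a factor of
$K_q$.

In \cite{gy06}, (\ref{eq:gy}) is deduced from two finer bounds that
depend on $u$ \cite[Proposition~5]{gy06}. We did not need them, but
for $t\ge1$ they too follow from Lemma~\ref{lemma:agree}. Each
subspace of dimension $n-u$ is the kernel of $A(m,u)$ matrices, so
there are $N_u=\gauss{n}{u}A(m,u)$ matrices of rank $u$. Put
$V_t=\sum_{i=0}^tN_i$.

\begin{corollary}\label{cor:u}
Let $C\subseteq\GF(q)^{m\times n}$, $n\le m$, be any code with
$t\ge1$. For $d-t\le u\le n$,
$$
    P_E(t;u)\le\gauss{n}{t}\frac{A(m,u-r+t)}{A(m,u)}
    <\lambda\,\frac{(q^m-1)^{u-r}}{A(m,u)}V_t,
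$$
where $\lambda=1$ if $u\ge d$ and $\lambda=q^2/(q^2-1)$ if $u<d$.
\end{corollary}

\begin{IEEEproof}
We use the same union bound. Now $\dim W=n-u$, so $a\ge n-t-u$, and
Lemma~\ref{lemma:agree} gives
$p_S\le\prod_{i=u-r+t}^{u-1}(q^m-q^i)^{-1}$. This proves the first
inequality. Since $\gauss{n}{t}A(m,t)=N_t<V_t$, the second follows
once we check that
$$
    A(m,u-r+t)\le\lambda\,(q^m-1)^{u-r}A(m,t).
$$
If $u\ge d$, then $A(m,u-r+t)/A(m,t)$ is a product of $u-r$ factors,
each at most $q^m-1$. If $u<d$, then $A(m,t)/A(m,u-r+t)$ is a product
of $r-u$ factors $q^m-q^i$ with distinct $i<t$, and so is at least
$$
    q^{m(r-u)}\Bigl(1-\sum_{i=0}^{t-1}q^{i-m}\Bigr)
    \ge(q^m-1)^{r-u}(1-q^{t-m}).
$$
Finally, $q^{t-m}\le q^{-2}$ because $m\ge2t+1\ge t+2$.
\end{IEEEproof}

\section{Tightness of the bound}\label{sec:tight}
For MRD codes with $m=n$ and $d=2t+1$, it is known that the order
$q^{-t^2}$ is attained up to a constant factor
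\cite[Proposition~2]{gy09}. To determine the best constant, we
compare $P_E(t;u)$ with the fraction of the space covered by the
decoding balls, a quantity studied by Loidreau \cite{loidreau}. We
use the following result of Gabidulin \cite{gabidulin}: for all
$1\le k\le n\le m$, there is a $\GF(q^m)$-linear code of length $n$,
dimension $k$, and minimum rank distance $n-k+1$.

\begin{proposition}\label{prop:tight}
For every $q$ and every $0<\gamma<K_q^{-1}$, there exist a linear MRD
code with $m=n$ and a rank $u\ge d-t$ such that
$P_E(t;u)>\gamma q^{-t^2}$.
\end{proposition}

\begin{IEEEproof}
Fix $t$ so large that $\prod_{j=1}^t(1-q^{-j})^{-1}>\gamma$. For
$m=n>2t$, take a linear MRD code with $k=n-2t$, and send ${\bf 0}$.
The balls of radius $t$ around the $q^{nk}-1$ nonzero codewords are
disjoint, so $\sum_uN_uP_E(t;u)=(q^{nk}-1)V_t$. Since
$\sum_uN_u=q^{n^2}$ and $V_t\ge N_t=A(n,t)^2/A(t,t)$, we have
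$$
    \max_uP_E(t;u)\ge\frac{1-q^{-nk}}{A(t,t)}
    \left(\frac{A(n,t)}{q^{nt}}\right)^2 .
$$
As $n\to\infty$, the right-hand side tends to
$$
    \frac{1}{A(t,t)}=\frac{q^{-t^2}}{\prod_{j=1}^t(1-q^{-j})}
    >\gamma q^{-t^2}.
$$
Hence for large $n$, some $u$ satisfies $P_E(t;u)>\gamma q^{-t^2}$.
As this probability is positive, $u\ge d-t$.
\end{IEEEproof}

\end{document}
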